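# The weights that the central path assigns to the minimizers of a polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sporre and Forsgren showed that the limit of the semidefinite central path solves an analytic center problem with a correction term, which is defined through the path itself. We determine what this term measures in moment relaxations of polynomial optimization problems. Assume that the problem has a ball constraint, a strictly feasible point and $s$ minimizers, and that at some order $r\ge s$ all optimal solutions of the relaxation are measures on the minimizers. Then, at all sufficiently large orders, the central path converges to one and the same measure. The weight of each minimizer is proportional to a rational invariant of the singularity of the problem at that point. For an interior minimizer of type $x^{2q}$, the invariant is $(q+1)/2$ per matrix block. The same invariants give the correction term in closed form.

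**Key words.** Semidefinite programming, central path, analytic center, moment relaxation, sum of squares.

**AMS subject classifications.** 90C22, 90C23, 90C51, 14P10.

## 1. Introduction

Let $f,g_1,\dots,g_m$ be real polynomials, and consider the problem

$$\begin{array}{ll}\underset{x\in\mathbb R^d}{\text{minimize}} & f(x)\\ \text{subject to} & g_j(x)\ge 0,\quad j=1,\dots,m.\end{array}\tag{1.1}$$

We impose the following standard conditions on the constraints.

**Assumption 1.** *We have $g_1=R^2-\|x\|^2$ for some $R>0$, and there is a point at which all $g_j$ are positive.*

Let $K$ be the feasible set and $Z$ the set of global minimizers. We normalize $f$ so that the optimal value is zero, and put $g_0=1$ and $r_j=\lceil(\deg g_j)/2\rceil$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$.

Fix an order $r$ with $f,g_1,\dots,g_m\in\mathcal P_{2r}$. For a linear functional $L$ on $\mathcal P_{2r}$, let $X_j(L)$ be the matrix of the form $(h,h')\mapsto L(g_jhh')$ on $\mathcal P_{r-r_j}$. Let $X(L)$ be the $n\times n$ block diagonal matrix with blocks $X_0(L),\dots,X_m(L)$. The moment relaxation of Lasserre [8] is

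$$\begin{array}{ll}\underset{L}{\text{minimize}} & L(f)\\ \text{subject to} & L(1)=1,\quad X(L)\succeq0.\end{array}\tag{1.2}$$

Since $X(L)$ determines $L$, this is a linear semidefinite program in the matrix $X(L)$. The Lebesgue integral $\Lambda$ over $K$ satisfies $X(\Lambda)\succ0$. The feasible set is bounded, because every feasible $L$ satisfies

$$L(x_l^2h^2)\le R^2L(h^2),\qquad h\in\mathcal P_{r-1},\quad l=1,\dots,d.\tag{1.3}$$

Hence (1.2) and its dual are strictly feasible. For $\mu>0$, the problem

$$\begin{array}{ll}\underset{L}{\text{minimize}} & L(f)-\mu\ln\det X(L)\\ \text{subject to} & L(1)=1,\quad X(L)\succ0\end{array}\tag{1.4}$$

has a unique solution $L_\mu$, and the matrices $X(\mu)=X(L_\mu)$ form the central path. As $\mu\to0^+$, the path converges to an optimal solution $\bar X=X(\bar L)$ of maximal rank; see Halická, de Klerk and Roos [6].

Under strict complementarity, $\bar X$ is the analytic center of the optimal set; see Luo, Sturm and Zhang [9]. An example in [6] shows that this can fail otherwise. Sporre and Forsgren [14] found the general statement. Let $p=\operatorname{rank}\bar X$. Partition $X(\mu)$ using orthonormal bases of the range of $\bar X$ (index $1$) and of its null space (index $b$), and put

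$$M(\mu)=X_{1b}\,(X_{bb}-X_{b1}X_{11}^{-1}X_{1b})^{-1}X_{b1}.$$

They prove that $M(\mu)$ is bounded as $\mu\to0^+$ and that, for any limit point $M_0$, the matrix $\bar X_{11}$ minimizes

$$-\ln\det U+\operatorname{trace}(M_0U^{-1})\tag{1.5}$$

over the positive definite $(1,1)$ blocks $U$ of optimal solutions. They also point out that $M_0$ has to be obtained from the asymptotics of the path.

In this paper we ask what $M_0$ says about the underlying problem (1.1). The question is most concrete in the following situation.

**Assumption 2.** *The set $Z=\{z_1,\dots,z_s\}$ is finite, and for some order $r\ge s$ every optimal solution of (1.2) is a probability measure on $Z$.*

This kind of exactness is closely related to flat truncation; see Nie [11] and Baldi and Mourrain [1]. It allows degenerate minimizers. For instance, it holds whenever $Z$ is finite, no constraint is active on $Z$, and some relaxation has optimal value zero (Lemma 2.5). Under Assumption 2 the optimal set is a simplex of measures, so the path has to divide a unit mass among equally good minimizers.

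We show how it does so. To each minimizer $z$ we attach a rational number $\kappa(z)$, defined algebraically in the ring of formal power series at $z$. Under Assumptions 1 and 2, for all sufficiently large $r$,

$$\bar L=\frac{\sum_i\kappa(z_i)\,\delta_{z_i}}{\sum_i\kappa(z_i)}\qquad\text{and}\qquad\operatorname{trace}(M_0\bar X_{11}^{-1})=\sum_i\kappa(z_i)-p,$$

where $\delta_z$ denotes evaluation at $z$. Thus the weights depend neither on the order nor on the positions of the minimizers, and they are unchanged by local changes of coordinates.

Several other descriptions of $\bar X$ are known. Halická, de Klerk and Roos [7] identify it as the analytic center of a certain subset of the optimal set. Da Cruz Neto, Ferreira and Monteiro [5] characterize it by a barrier problem when the degenerate diagonal blocks of the path are $O(\sqrt\mu)$. Basu and Mohammad-Nezhad [2] describe it by algorithms of real algebraic geometry. See also Pataki [12] for a normal form of programs that lack strict complementarity. Our result needs no assumption on rates and gives the limit explicitly. To our knowledge, the weights have not previously been determined in the absence of strict complementarity.

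Section 1.2 treats a small example by hand, and Section 2 proves the general formula. We evaluate $\kappa$ for classes of degenerate interior minimizers in Section 3, and at regular constrained minimizers in Section 4. Section 5 concludes.

### 1.1. Notation

Let $\mathcal Q$ be the set of finite sums of terms $g_jh^2$, with $0\le j\le m$ and $h$ a polynomial. Let $\mathcal Q_r$ consist of such sums with $h\in\mathcal P_{r-r_j}$ in each term. We write $\phi\le_{\mathcal Q}\psi$ if $\psi-\phi\in\mathcal Q$. Because of the ball constraint, every polynomial $\phi$ satisfies $\phi\le_{\mathcal Q}C$ for some constant $C$; see Marshall [10]. By dual attainment, (1.2) has optimal value zero if and only if $f\in\mathcal Q_r$.

For a given $z\in Z$, put $y=x-z$. Let $\mathcal O=\mathbb R[[y]]$, with maximal ideal $\mathfrak m$, and define $\hat{\mathcal Q}$ like $\mathcal Q$ but with $h\in\mathcal O$. We often use that a series with positive constant term is a square. Let $p(z)$ be the number of indices $j\in\{0,\dots,m\}$ with $g_j(z)>0$.

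The symbols $O$, $o$ and $\Theta$ refer to $\mu\to0^+$. The functional $L_\mu$ is semialgebraic in $\mu$. A bounded semialgebraic function $\varphi(\mu)$ has a convergent Puiseux expansion at zero; see Bochnak, Coste and Roy [4]. Hence $\varphi$ converges, $\mu\varphi'(\mu)\to0$, and $\varphi$ is either zero near the origin or $\Theta(\mu^\alpha)$ for a rational $\alpha$.

### 1.2. An illustrative example

Let $d=1$, $f=x^4(x-1)^2$ and $r=3$. For this example only, we omit the ball constraint, so that $X(L)$ is a $4\times4$ Hankel matrix. The optimal solutions are the probability measures on $\{0,1\}$, and the analytic center has equal weights.

By Gaussian quadrature, the functionals with $X(L)\succ0$ are those of the form $\sum_{i=1}^3\omega_i\delta_{\xi_i}$ plus $\eta$ times the coefficient of $x^6$. Here the nodes $\xi_i$ are distinct and $\omega_i,\eta>0$. We have

$$\det X(L)=\eta\,\omega_1\omega_2\omega_3\prod_{i<l}(\xi_i-\xi_l)^2.$$

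With multiplier $\mu\gamma$ for $L(1)=1$, the optimality conditions of (1.4) are

$$\eta=\mu,\qquad\omega_if(\xi_i)=\mu(1-\gamma\omega_i),\qquad\omega_if'(\xi_i)=2\mu\sum_{l\ne i}\frac1{\xi_i-\xi_l}.\tag{1.6}$$

Equivalently, $f+\mu\gamma$ is $\mu$ times the sum of the squares of the four orthonormal polynomials of $L_\mu$. The last of these is $\mu^{-1/2}\prod_i(x-\xi_i)$, so $\prod_i(x-\xi_i)^2\le f+\mu\gamma$. Since $\gamma\le3$ by (1.6), the nodes tend to $0,0,1$.

Multiply the last equation of (1.6) by $\xi_i$ and sum over the two nodes near zero. Since $xf'(x)/f(x)\to4$ as $x\to0$, we obtain

$$(4+o(1))\bigl(2-\gamma(\omega_1+\omega_2)\bigr)=2+o(1).$$

Thus $\gamma(\omega_1+\omega_2)\to3/2$. Multiplying the equation for the third node by $\xi_3-1$ gives $\gamma\omega_3\to1$ in the same way. Hence

$$\bar L=0.6\,\delta_0+0.4\,\delta_1.$$

These are also the limiting eigenvalues in the $4\times4$ example of [6] that is analyzed in [14]. Here they come from two numbers, $3/2$ and $1$, each of which was computed at a single minimizer.

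## 2. Derivation of a local formula for the weights

After defining $\kappa(z)$, we proceed in three steps. We split off the part of $L_\mu$ that belongs to $z$, with an error $O(\mu)$. We then rescale $X(\mu)$ by powers of $\mu$ so that its inverse is bounded. Last, we insert a suitable variation of the local part into the optimality conditions. The argument treats one minimizer at a time and needs only the following property.

**Definition 2.1.** *A minimizer $z$ is* separated *if there are a polynomial $e$ with $e(z)\ne0$ and an integer $k\ge1$ such that $e^2\|y\|^{2k}\le_{\mathcal Q}f$. Given such $e$ and $k$, an order $r$ is* admissible *if*

$$f-e^2\|y\|^{2k}\in\mathcal Q_r\qquad\text{and}\qquad r-r_j\ge2\deg e+2k,\quad j=0,\dots,m.$$

*At an admissible order, the* weight *of $z$ is $w(z)=\bar L(e^2)/e(z)^2$.*

All large orders are admissible, and $f\in\mathcal Q_r$ at an admissible order. The polynomial $e$ vanishes at all other minimizers. So if $\bar L$ is a measure on $Z$, then $w(z)$ is its mass at $z$.

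The next definition lists the rules that a rate of decay has to obey.

**Definition 2.2.** *An* order function *at $z$ is a map $v:\mathcal O\to[0,1]$ such that*

- (a) $v(f)=1$;
- (b) $v(\lambda\phi+\lambda'\psi)\ge\min\{v(\phi),v(\psi)\}$ *for* $\phi,\psi\in\mathcal O$ *and* $\lambda,\lambda'\in\mathbb R$;
- (c) $v(\phi)\ge v(\phi+\psi)$ *for* $\phi,\psi\in\hat{\mathcal Q}$;
- (d) $2v(g_jhh')\ge v(g_jh^2)+v(g_jh'^2)$ *for* $h,h'\in\mathcal O$ *and* $0\le j\le m$.

*Let $v_z$ be the pointwise infimum of all order functions, and put*

$$I_j(\alpha)=\{h\in\mathcal O:v_z(g_jh^2)\ge\alpha\},\qquad\kappa(z)=\sum_{j=0}^m\int_0^1\dim\bigl(\mathcal O/I_j(\alpha)\bigr)\,d\alpha.$$

The constant $1$ is an order function, and (a)–(d) are preserved by infima. Hence $v_z$ is the least order function. Rule (d) is the Cauchy–Schwarz step familiar from the error bounds of Sturm [15]. The definition involves neither $r$ nor the path, and it is invariant under formal changes of coordinates.

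**Lemma 2.1.** *The sets $I_j(\alpha)$, $0\le\alpha\le1$, are ideals, and $v_z(g_j)=0$ if $g_j(z)>0$. If $z$ is separated, then $v_z=1$ on $\mathfrak m^{2k}$ and $p(z)\le\kappa(z)<\infty$.*

**Proof.** By (b) and (d), $I_j(\alpha)$ is a subspace. For $\phi\in\mathcal O$ and large $C$, the series $C-\phi^2$ is a square. So (b) and (c) give $v_z(g_j\phi^2h^2)\ge v_z(g_jh^2)$, and $I_j(\alpha)$ is an ideal.

The function that equals $1$ on $\mathfrak m$ and $0$ elsewhere is an order function. Hence $v_z(g_j)=0$ if $g_j(z)>0$, and each such $j$ contributes at least one to $\kappa(z)$.

If $z$ is separated, (a) and (c) show that $ey^a\in I_0(1)$ for $|a|=k$. Since $e$ is a unit, $\mathfrak m^k\subset I_0(1)$. Now (b) and (d) give $v_z=1$ on $\mathfrak m^{2k}$. In particular $\mathfrak m^k\subset I_j(1)$ for all $j$, so $\kappa(z)$ is finite. ∎

The matrix $M_0$ enters through the multiplier of the constraint $L(1)=1$. The optimality conditions of (1.4) say that there is a number $\gamma(\mu)$ such that

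$$\operatorname{trace}\bigl(X(\mu)^{-1}X(L)\bigr)=L(f)/\mu+\gamma(\mu)L(1)\tag{2.1}$$

for every linear functional $L$ on $\mathcal P_{2r}$.

**Lemma 2.2.** *Let Assumption 1 hold and let $f\in\mathcal Q_r$. Then $0\le L_\mu(f)\le n\mu$, and $\gamma(\mu)$ converges to*

$$\gamma_0=p+\operatorname{trace}(M_0\bar X_{11}^{-1}).$$

*Moreover, the $(1,1)$ block $U$ of any optimal solution satisfies*

$$\operatorname{trace}\bigl((\bar X_{11}^{-1}+\bar X_{11}^{-1}M_0\bar X_{11}^{-1})U\bigr)=\gamma_0.\tag{2.2}$$

**Proof.** In (2.1), the choice $L=\delta_z$ with $z\in Z$ gives $\gamma(\mu)>0$. The choice $L=L_\mu$ gives $L_\mu(f)=\mu(n-\gamma(\mu))$, which is nonnegative since $f\in\mathcal Q_r$. Thus $\gamma$ is bounded and semialgebraic, and it has a limit $\gamma_0$.

The $(1,1)$ block of $X(\mu)^{-1}$ is $X_{11}^{-1}+X_{11}^{-1}M(\mu)X_{11}^{-1}$. An optimal $L$ has $L(f)=0$, and $X(L)$ vanishes outside its $(1,1)$ block because $\bar X$ has maximal rank. Passing to the limit in (2.1) gives (2.2). The choice $U=\bar X_{11}$ gives the formula for $\gamma_0$. ∎

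From here through Theorem 2.1, we fix a separated minimizer $z$ and an admissible order $r$. Let $\tau$ delete the terms of degree at least $2k$ from a series in $y$, and define

$$T\phi=e^2\,\tau(\phi/e^2),\qquad\ell_\mu(\phi)=L_\mu(T\phi),\qquad\phi\in\mathcal O.$$

The polynomial $T\phi$ lies in every $\mathcal P_{r-r_j}$, is divisible by $e^2$, and is congruent to $\phi$ modulo $\mathfrak m^{2k}$. The functional $\ell_\mu$ vanishes on $\mathfrak m^{2k}$ and is bounded and semialgebraic in $\mu$. It is the local part of the path.

**Lemma 2.3.** *Let Assumption 1 hold, let $z$ be separated and let $r$ be admissible. Then*

1. $L_\mu(\phi)=\ell_\mu(\phi)+O(\mu)$ *for every $\phi\in\mathcal P_{2r}$ that is a polynomial multiple of $e^2$;*
2. $\ell_\mu(\phi)=O(\mu^{v_z(\phi)})$ *for every $\phi\in\mathcal O$;*
3. $\ell_\mu(1)\to w(z)$.

**Proof.** For $|a|=k$ we have $0\le L_\mu(e^2y^{2a})\le L_\mu(f)\le n\mu$. The identity $y_l^2=2x_l^2+2z_l^2-(x_l+z_l)^2$ and (1.3) give $L_\mu(y_l^2h^2)\le4R^2L_\mu(h^2)$ for $h\in\mathcal P_{r-1}$. Hence $L_\mu(e^2y^{2a})=O(\mu)$ for $k\le|a|\le r-\deg e$. By the Cauchy–Schwarz inequality,

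$$L_\mu(e^2y^b)=O(\mu),\qquad2k\le|b|\le2(r-\deg e).$$

For $\phi$ as in part 1, the difference $\phi-T\phi$ is a linear combination of these polynomials $e^2y^b$. This proves part 1.

Since $\ell_\mu$ vanishes on $\mathfrak m^{2k}$, part 1 implies

$$\ell_\mu(g_jhh')=L_\mu(g_j\,Th\,Th')+O(\mu),\qquad h,h'\in\mathcal O.\tag{2.3}$$

In particular, for each $\phi\in\hat{\mathcal Q}$ there is a constant $C$ such that $\ell_\mu(\phi)\ge-C\mu$ for small $\mu$.

Let $\nu(\phi)$ be the largest $\alpha\in[0,1]$ with $\ell_\mu(\phi)=O(\mu^\alpha)$. We claim that $\nu$ is an order function. Rule (b) is clear, and (c) follows from the lower bound just obtained. Rule (d) follows from (2.3) and the Cauchy–Schwarz inequality for $X_j(L_\mu)$. For (a), write $f$ as a sum of terms $g_jh^2$ with $h\in\mathcal P_{r-r_j}$. For each term, part 1 gives

$$0\le L_\mu\bigl(g_j(h-Th)^2\bigr)=L_\mu(g_jh^2)-\ell_\mu(g_jh^2)+O(\mu).$$

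Summing, we get $\ell_\mu(f)\le L_\mu(f)+O(\mu)$. Together with the lower bound, this gives $\ell_\mu(f)=O(\mu)$. So $\nu$ is an order function and $\nu\ge v_z$, which is part 2.

By (2.3), the limit $\ell_0=\bar L\circ T$ is nonnegative on squares. If $\phi\in\mathfrak m$, then $\epsilon\pm\phi$ are squares for every $\epsilon>0$, so $\ell_0(\phi)=0$. Since $T(e^2)=e^2$, we obtain $\bar L(e^2)=\ell_0(e^2)=e(z)^2\ell_0(1)$. This is part 3. ∎

We now choose bases suited to $v_z$. For each $j$, the ideals $I_j(\alpha)$ form a finite chain. Choose series that represent a basis of $\mathcal O/I_j(1)$ containing a basis of each $I_j(\alpha)/I_j(1)$. Replace each of them by its image under $T$, which does not change its class. Complete the resulting polynomials to a basis of $\mathcal P_{r-r_j}$ by elements of $\mathcal P_{r-r_j}\cap I_j(1)$.

Denote the basis elements of all the blocks by $h_1,\dots,h_n$. If $h_i$ belongs to block $j$, call $\alpha_i=v_z(g_jh_i^2)$ its *exponent*. By construction, $h_i$ is divisible by $e^2$ if $\alpha_i<1$, and

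$$\kappa(z)=\sum_{i=1}^n(1-\alpha_i).\tag{2.4}$$

Let $\tilde X(L)$ be the block diagonal matrix, depending on $\mu$, whose entries in block $j$ are

$$\tilde X(L)_{il}=\mu^{-(\alpha_i+\alpha_l)/2}L(g_jh_ih_l).$$

The left-hand side of (2.1) is unchanged by a common congruence. Therefore

$$\operatorname{trace}\bigl(\tilde X(L_\mu)^{-1}\tilde X(L)\bigr)=L(f)/\mu+\gamma(\mu)L(1).\tag{2.5}$$

Scalings of this type, with exponents $0$, $1/2$ and $1$, are used in [5]. The next lemma shows that the exponents supplied by $v_z$ are the right ones here.

**Lemma 2.4.** *Let Assumption 1 hold, let $z$ be separated and let $r$ be admissible. Then $\tilde X(L_\mu)^{-1}=O(1)$.*

**Proof.** We construct functionals $\Gamma_\mu$ such that $\tilde X(\Gamma_\mu)$ has a positive definite limit and the right-hand side of (2.5) stays bounded.

We use the following separation principle. Let $F$ be a subspace of $\mathcal O$, and let $W_0,\dots,W_m$ be finite-dimensional subspaces. Suppose that no nonempty sum of terms $g_jh^2$ with $0\ne h\in W_j$ lies in $F$. Then some linear functional vanishes on $F$ and is positive on all such terms. Indeed, modulo $F$, the convex hull of the terms with $\|h\|=1$ is a finite-dimensional compact set that misses the origin.

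Let $\alpha<1$ be an exponent. Take $F=\{\phi:v_z(\phi)>\alpha\}$, and let $W_j$ be spanned by the basis elements of block $j$ with exponent $\alpha$. By the choice of basis, each nonzero $h\in W_j$ has $v_z(g_jh^2)=\alpha$. By (c), no nonempty sum of such terms lies in $F$. Let $\lambda_\alpha$ be the functional given by the separation principle, and note that $\lambda_\alpha(f)=0$. Put $\lambda_\alpha=0$ if $\alpha<1$ is not an exponent. For constants $t,t'>0$, define

$$\Gamma_\mu=\sum_{\alpha<1}t^{\alpha^2}\mu^\alpha\lambda_\alpha+t'\mu\Lambda.$$

Let $h_i$ and $h_l$ belong to block $j$, and put $\beta=(\alpha_i+\alpha_l)/2$. By (d), $\lambda_\alpha(g_jh_ih_l)=0$ for $\alpha<\beta$. Hence $\tilde X(\Gamma_\mu)$ converges to the block diagonal matrix $G$ with entries

$$G_{il}=\begin{cases}t^{\beta^2}\lambda_\beta(g_jh_ih_l),&\beta<1,\\ t'\Lambda(g_jh_ih_l),&\beta=1.\end{cases}$$

Consider the principal submatrix on the indices with $\alpha_i<1$, and divide row and column $i$ by $t^{\alpha_i^2/2}$. The entries become

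$$t^{-(\alpha_i-\alpha_l)^2/4}\lambda_\beta(g_jh_ih_l).$$

As $t\to\infty$, only entries with $\alpha_i=\alpha_l$ survive, and these form positive definite blocks. So the submatrix is positive definite for some $t$, which we fix. The complementary principal submatrix is $t'$ times a positive definite matrix, and no other entry depends on $t'$. Hence $G\succ0$ for large $t'$.

It follows that $\tilde X(\Gamma_\mu)\succeq\epsilon I$ for some $\epsilon>0$ and all small $\mu$. Now (2.5) gives

$$\epsilon\operatorname{trace}\bigl(\tilde X(L_\mu)^{-1}\bigr)\le t'\Lambda(f)+\gamma(\mu)\Gamma_\mu(1)=O(1).\qquad∎$$

We can now compute the weight of $z$. The set $Z$ need not be finite for this.

**Theorem 2.1.** *Let Assumption 1 hold and let $z$ be a separated minimizer. Then $\kappa(z)$ is rational, and at every admissible order,*

$$w(z)=\frac{\kappa(z)}{p+\operatorname{trace}(M_0\bar X_{11}^{-1})}.$$

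**Proof.** Write $\tilde X=\tilde X(L_\mu)$, $Y=\tilde X(\ell_\mu)$ and $E=\operatorname{diag}(1-\alpha_i)$. By (d) and part 2 of Lemma 2.3, $Y$ is bounded. If $\alpha_i<1$, then $h_i$ is divisible by $e^2$, and part 1 gives

$$\tilde X_{il}-Y_{il}=O\bigl(\mu^{1-(\alpha_i+\alpha_l)/2}\bigr)=o(1)$$

for all $l$. Thus

$$EY=E\tilde X+o(1).\tag{2.6}$$

For $\alpha_i<1$, the entry $\tilde X_{ii}$ is therefore bounded, and by Lemma 2.4 it is bounded away from zero. So $L_\mu(g_jh_i^2)=\Theta(\mu^{\alpha_i})$, and $\alpha_i$ is rational. Hence $\kappa(z)$ is rational and $Y$ is semialgebraic in $\mu$.

We apply (2.5) to the functional

$$\Delta_\mu=\ell_\mu-\mu\frac{d\ell_\mu}{d\mu}.$$

On the right-hand side, $\Delta_\mu(1)\to w(z)$ by part 3 of Lemma 2.3. The function $\varphi(\mu)=\ell_\mu(f)/\mu$ is bounded and semialgebraic, so $\Delta_\mu(f)/\mu=-\mu\varphi'(\mu)\to0$. Hence the right-hand side tends to $\gamma_0w(z)$.

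For the left-hand side, differentiate $\ell_\mu(g_jh_ih_l)=\mu^{(\alpha_i+\alpha_l)/2}Y_{il}$. This gives

$$\tilde X(\Delta_\mu)=\tfrac12(EY+YE)-\mu Y'=\tfrac12(EY+YE)+o(1).$$

By Lemma 2.4, the symmetry of the matrices and (2.6),

$$\operatorname{trace}\bigl(\tilde X^{-1}\tilde X(\Delta_\mu)\bigr)=\operatorname{trace}(EY\tilde X^{-1})+o(1)=\operatorname{trace}E+o(1).$$

By (2.4), $\operatorname{trace}E=\kappa(z)$. So $\gamma_0w(z)=\kappa(z)$, and Lemma 2.2 gives the result. ∎

It remains to connect separated minimizers with Assumption 2. The use of the radical in the next proof follows Baldi and Mourrain [1]. For finite $Z$ with $s$ points, let $\mathcal N$ be the space of polynomials in $\mathcal P_s$ that vanish on $Z$. Let $\theta$ be the sum of the squares of a basis of $\mathcal N$.

**Lemma 2.5.** *Let Assumption 1 hold and let $Z$ be finite. Then Assumption 2 holds if and only if*

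$$\theta^k\le_{\mathcal Q}Cf\quad\text{for some }k\ge1\text{ and }C>0.\tag{2.7}$$

*In that case every minimizer is separated, and for all large $r$ the optimal solutions of (1.2) are exactly the probability measures on $Z$. Condition (2.7) holds if $f\in\mathcal Q$ and no constraint is active on $Z$.*

**Proof.** We begin with two observations. First, if $0\le_{\mathcal Q}\phi\le_{\mathcal Q}\psi$ and $k$ is odd, then $0\le_{\mathcal Q}\phi^k\le_{\mathcal Q}\psi^k$. This holds because each term in the expansion of $(\phi+(\psi-\phi))^k$ is a square times $\phi$ or $\psi-\phi$.

Second, let $\mathcal Q'=\mathcal Q+f\,\mathbb R[x]$. If $f\in\mathcal Q$ and $-\theta^k\in\mathcal Q'$ for some $k$, then (2.7) holds. Indeed, $\theta^k\le_{\mathcal Q}\phi f\le_{\mathcal Q}(1+\phi^2)f$ for some polynomial $\phi$. Choose $C>0$ with $(1+\phi^2)^3f\le_{\mathcal Q}C$ and $f\le_{\mathcal Q}C$. Cubing gives $\theta^{3k}\le_{\mathcal Q}Cf^2$. The identity

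$$Cf(C-f)=f(C-f)^2+f^2(C-f)$$

gives $f^2\le_{\mathcal Q}Cf$, and (2.7) follows.

Suppose that Assumption 2 holds at order $r$. Then $f\in\mathcal Q$. Let $J$ be the radical of the ideal $\mathcal Q'\cap-\mathcal Q'$. It contains $f$, and its elements vanish on $Z$. By the first observation, if $\phi,\psi\in\mathcal Q$ and $\phi+\psi\in J$, then $\phi\in J$. So if a sum of terms $g_jh^2$ lies in $J$, then so does each term, and hence each $g_jh$.

Apply the separation principle from the proof of Lemma 2.4 with $F=J$, and with $W_j$ a complement of $\{h:g_jh\in J\}$ in $\mathcal P_{r-r_j}$. We obtain $L$ with $X(L)\succeq0$, $L(f)=0$ and $L(h^2)>0$ for all $h\in\mathcal P_r\setminus J$. Then $L/L(1)$ is optimal, so it is a measure on $Z$. Therefore $\mathcal N\subset J$ and $\theta\in J$. The second observation gives (2.7).

Conversely, assume (2.7) and let $r$ be large. The optimal value is zero, so all probability measures on $Z$ are optimal. Any optimal $L$ has $L(\theta^k)=0$, and thus $L(h^{2k})=0$ for each basis element $h$ of $\mathcal N$. The inequalities $L(h^{2i})^2\le L(h^{2i+2})L(h^{2i-2})$ then give $L(h^2)=0$. By (1.3), the null space of $X_0(L)$ contains $x^ah$ for $h\in\mathcal N$ and $|a|\le r-s$.

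Choose Lagrange polynomials $e_1,\dots,e_s\in\mathcal P_{s-1}$ for $Z$. Since $\mathcal P_s=\mathcal P_{s-1}+\mathcal N$, induction on the degree shows that the null space contains every element of $\mathcal P_r$ that vanishes on $Z$. In particular $L(e_ie_l)=0$ for $i\ne l$. Hence

$$L(hh')=\sum_iL(e_i^2)h(z_i)h'(z_i),\qquad h,h'\in\mathcal P_r,$$

and $L$ is a measure on $Z$.

The components of $e_i\cdot(x-z_i)$ lie in $\mathcal N$. So $C'\theta-e_i^2\|x-z_i\|^2$ is a sum of squares for some $C'$. Taking $k$th powers and using (2.7) shows that $z_i$ is separated, with $e$ a multiple of $e_i^k$.

Finally, let $f\in\mathcal Q$ and let no constraint be active on $Z$. The polynomial $\theta$ is bounded below by a positive multiple of $\prod_i\|x-z_i\|^2$, so $\{\theta\le\epsilon\}\subset K$ for small $\epsilon>0$. Putinar's theorem [10] says that every polynomial that is positive on $\{x\in K:f(x)=0\}$ lies in $\mathcal Q'$. Thus $\epsilon-\theta\in\mathcal Q'$. Since $\theta$ vanishes on $\{\epsilon-\theta\ge0,\ f=0\}$, the Krivine–Stengle theorem [10] gives

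$$-\theta^{2k}=\sigma_0+\sigma_1(\epsilon-\theta)+\phi f$$

for some $k$, a polynomial $\phi$ and sums of squares $\sigma_0,\sigma_1$. The right-hand side lies in $\mathcal Q'$, so the second observation applies. ∎

The main result gives both the limit point and the objective (1.5).

**Theorem 2.2.** *Let Assumptions 1 and 2 hold. For all sufficiently large $r$, the central path of (1.2) converges to*

$$\bar L=\sum_{i=1}^sw_i\delta_{z_i},\qquad w_i=\frac{\kappa(z_i)}{\kappa(z_1)+\dots+\kappa(z_s)}.$$

*If $U$ is the $(1,1)$ block of an optimal solution $\sum_iu_i\delta_{z_i}$ with all $u_i>0$, then*

$$\ln\det U=\sum_{i=1}^sp(z_i)\ln u_i+\text{constant},\qquad\operatorname{trace}(M_0U^{-1})=\sum_{i=1}^s\bigl(\kappa(z_i)-p(z_i)\bigr)\frac{w_i}{u_i}.\tag{2.8}$$

*In particular, the limit is the analytic center if and only if $\kappa(z_i)/p(z_i)$ is independent of $i$.*

**Proof.** By Lemma 2.5, $\bar L$ is a probability measure on $Z$ and every $z_i$ is separated. Theorem 2.1 gives $w_i=\kappa(z_i)/\gamma_0$, and summation gives $\gamma_0=\sum_i\kappa(z_i)$.

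The matrix $X(\delta_{z_i})$ is a sum of $p(z_i)$ matrices of the form $bb^T$, one for each $j$ with $g_j(z_i)>0$. For large $r$, all these vectors $b$ are linearly independent, and they span the range of $\bar X$. Hence $U=BD(u)B^T$, where $B$ is a fixed nonsingular matrix and $D(u)$ is diagonal, with $u_i$ repeated $p(z_i)$ times. This gives the first formula in (2.8). It also shows that $\operatorname{trace}(M_0U^{-1})=\sum_ic_i/u_i$ for some constants $c_i$.

For the optimal solution $\delta_{z_i}$, equation (2.2) reads $p(z_i)/w_i+c_i/w_i^2=\gamma_0$. Thus $c_i=(\kappa(z_i)-p(z_i))w_i$. By the first formula in (2.8), the weights of the analytic center are proportional to $p(z_i)$, which proves the last claim. ∎

## 3. Discussion of degenerate interior minimizers

Suppose that no constraint is active at $z$. Then every $g_j$ is the square of a unit in $\mathcal O$, so $v_z$ depends only on $f$ and $I_j(\alpha)=I_0(\alpha)$. Hence

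$$\kappa(z)=(m+1)\kappa_0(z),\qquad\kappa_0(z)=\int_0^1\dim\bigl(\mathcal O/I_0(\alpha)\bigr)\,d\alpha.$$

If all minimizers are of this kind, the weights in Theorem 2.2 are proportional to $\kappa_0$.

For a large class of singularities, $\kappa_0$ is given by a linear program. Let $A\subset\mathbb N^d\setminus\{0\}$ be finite and contain a multiple of each unit vector. Let $\chi:\mathbb N^d\to[0,1]$ be the least function such that

$$\chi=1\text{ on }A,\qquad2\chi(a)\ge\chi(b)+\chi(b')\quad\text{whenever }b+b'=2a.\tag{3.1}$$

Along each coordinate direction $\chi$ is concave and bounded, and hence nondecreasing. So $\chi=1$ outside a finite box, and $\chi$ is found by minimizing the sum of its values in that box.

Midpoint conditions of this type go back to the mediated sets of Reznick [13]. Blekherman et al. [3] use them to describe tropicalized cones of pseudo-moments.

**Proposition 3.1.** *Let no constraint be active at $z\in Z$. Let $y$ be any formal coordinates centered at $z$, let $A$ be as above, and put $\sigma=\sum_{a\in A}y^{2a}$. Assume that $f-\epsilon\sigma$ and $C\sigma-f$ are sums of squares in $\mathcal O$ for some $\epsilon,C>0$. Then*

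$$\kappa_0(z)=\sum_{a\in\mathbb N^d}\bigl(1-\chi(a)\bigr).$$

**Proof.** By (b) and (c), $f$ and $\sigma$ have the same order functions, so we may take $f=\sigma$. Let $H(\alpha)$ be the monomial ideal of series supported on $\{a:\chi(a)\ge\alpha\}$. It suffices to prove that $I_0(\alpha)=H(\alpha)$. The function $a\mapsto v_z(y^{2a})$ satisfies (3.1), so it is at least $\chi$. Hence $H(\alpha)\subset I_0(\alpha)$.

For the converse, let $v(\phi)$ be the least value of $\chi(a)$ such that $y^{2a}$ occurs in $\phi$. Let $\chi(h)$ be the least value of $\chi$ on the support of $h$. An empty minimum is taken to be $1$. Then $v$ satisfies (a) and (b), and (3.1) gives $2v(hh')\ge\chi(h)+\chi(h')$. We claim that

$$v\Bigl(\sum_ih_i^2\Bigr)=\min_i\chi(h_i)\tag{3.2}$$

for any finitely many $h_i\in\mathcal O$.

Let $\beta$ be the right-hand side. Only the inequality "$\le$" with $\beta<1$ needs proof. In the union of the supports, choose $a$ of largest Euclidean norm with $\chi(a)=\beta$. If $b$ and $b'$ lie in this union and $b+b'=2a$, then (3.1) forces $\chi(b)=\chi(b')=\beta$. Strict convexity of the squared norm then gives $b=b'=a$. So the coefficient of $y^{2a}$ in $\sum_ih_i^2$ is positive, which proves (3.2).

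Rules (c) and (d) follow from (3.2). Hence $v$ is an order function and $v_z(h^2)\le\chi(h)$. This gives $I_0(\alpha)\subset H(\alpha)$. ∎

Let $z$ be separated, and let the Hessian of $f$ at $z$ have corank $c$. By the splitting lemma, there are formal coordinates in which

$$f=f_0(y_1,\dots,y_c)+y_{c+1}^2+\dots+y_d^2,\qquad f_0\in\mathfrak m^3.$$

If $c\ge1$, then $f_0$ is a nonzero sum of squares, so it has even order $2q\ge4$.

**Corollary 3.1.** *Let $z$ be a separated minimizer at which no constraint is active. If $c=0$, then $\kappa_0(z)=1$. If $c\ge1$, then*

$$\kappa_0(z)\ge\frac1q\binom{c+q}{c+1}\ge1+\frac c2.$$

*The first inequality is an equality if the leading form of $f_0$ has a positive definite Gram matrix. In particular, $\kappa_0(z)=(q+1)/2$ whenever $c=1$.*

**Proof.** If $c=0$, apply Proposition 3.1 with $A$ the set of unit vectors. Let $c\ge1$. The function

$$v(\phi)=\min\Bigl\{1,\ \frac1{2q}\operatorname{ord}\phi(y_1,\dots,y_c,0,\dots,0)\Bigr\}$$

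is an order function. Since $v_z\le v$,

$$\kappa_0(z)\ge\sum_{i=0}^{q-1}\binom{c+i-1}{i}\Bigl(1-\frac iq\Bigr)=\frac1q\binom{c+q}{c+1}.$$

The first two terms of the sum add up to at least $1+c/2$.

Under the Gram condition, $f_0=\mathbf y^TG\mathbf y$, where $\mathbf y$ lists the monomials of degree $q$ in $y_1,\dots,y_c$, and $G$ is a symmetric matrix over $\mathcal O$ with $G(0)\succ0$. For suitable $\epsilon$ and $C$, both $G-\epsilon I$ and $CI-G$ have Cholesky factorizations over $\mathcal O$. So Proposition 3.1 applies, with $A$ consisting of the exponents in $\mathbf y$ and the last $d-c$ unit vectors.

Let $i\le q$. Among the minimizers of $\chi$ on $\{a\in\mathbb N^c:|a|=i\}$, take one of largest norm. By (3.1) it is not the midpoint of two other points of this set, so it lies on a coordinate axis. Concavity along that axis gives $\chi\ge i/q$ there. This proves the reverse inequality. ∎

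Thus, under Assumptions 1 and 2 and at large orders, a degenerate interior minimizer receives at least $3/2$ times the weight of a nondegenerate interior one.

For $f=\prod_i(x-z_i)^{2q_i}$ on a large interval, the weights are proportional to $q_i+1$. So the weights $0.6$ and $0.4$ of Section 1.2 persist at all large orders. By (2.8), each matrix block then contributes $(3/2-1)\cdot0.6/u_1=0.3/u_1$ to the correction term. The same coefficient $0.3$ was found numerically in [14] for the example of [6].

We give two further examples. In each, we are given sums of squares $f_1$ and $f_2$ that vanish only at the origin, and we minimize $f_1(x)f_2(x-z)$ over a large ball, where $z\ne0$. Assumption 2 holds by Lemma 2.5. By (b) and (c), the positive factor at each minimizer does not affect $\kappa_0$. All weights refer to large orders.

**Example 3.1.** Let $f_1=x_1^4+x_2^4$ and $f_2=x_1^8+x_2^2$. Corollary 3.1 gives $\kappa_0=2$ and $\kappa_0=5/2$, so the weights are $4/9$ and $5/9$. In contrast, the integrals of $\exp(-f/\mu)$ near the two minimizers are $\Theta(\mu^{1/2})$ and $\Theta(\mu^{5/8})$. The Gibbs measure therefore concentrates entirely on the minimizer to which the central path gives the smaller weight.

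**Example 3.2.** The weights are not determined by the growth of $f$. Using the exponents of the Motzkin form, let

$$f_1=x_1^4x_2^2+x_1^2x_2^4+x_3^6+x_1^8+x_2^8,\qquad f_2=f_1+x_1^2x_2^2x_3^2.$$

The arithmetic-geometric mean inequality gives $f_1\le f_2\le\frac43f_1$. For both polynomials, the least solution of (3.1) satisfies

$$\chi(a)=\min\Bigl\{1,\frac{a_1+a_2}4+\frac{a_3}3\Bigr\}\quad\text{if }a_1a_2=0,\qquad\chi(1,1,0)=\frac58,$$

and $\chi=1$ at all other points except possibly $(1,1,1)$. For $f_2$ we have $\chi(1,1,1)=1$. For $f_1$, the largest right-hand side in (3.1) at this point is $\chi(2,1,0)+\chi(0,1,2)=23/12$, so $\chi(1,1,1)=23/24$. Proposition 3.1 gives $\kappa_0=162/24$ for $f_1$ and $\kappa_0=161/24$ for $f_2$. The weights are $162/323$ and $161/323$, and raising the order never removes the difference.

## 4. The regular case

Call a minimizer $z$ *regular* if the gradients of the active constraints are linearly independent and the strong second-order sufficient condition holds. The latter means that the Hessian of the Lagrangian is positive definite on the orthogonal complement of the gradients with positive multipliers. Active constraints with zero multiplier are allowed. The next result shows that each of them counts as half an inactive constraint.

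**Proposition 4.1.** *Let $z$ be a regular minimizer with $p'(z)$ active constraints whose multiplier is zero. Then*

$$\kappa(z)=p(z)+\tfrac12p'(z).$$

**Proof.** Choose formal coordinates $y$ that include the active constraint functions. Let $B$ index those with positive multiplier. Then

$$f=\sum_{l\in B}\phi_ly_l+f_0,$$

where $\phi_l(0)>0$ and $f_0$ depends only on the remaining coordinates. The series $f_0$ has zero gradient and a positive definite Hessian. So $f_0-\epsilon\sum_{l\notin B}y_l^2$ is a sum of squares for small $\epsilon>0$. For $l\in B$, both $(\phi_l-\epsilon)y_l$ and $y_l-y_l^2$ lie in $\hat{\mathcal Q}$.

By (a)–(c), $v_z(y_l)=1$ for $l\in B$, and $v_z(y_l^2)=1$ for all $l$. As in Lemma 2.1, $v_z=1$ on $\mathfrak m^2$. Hence $\mathfrak m\subset I_j(1)$ for all $j$, and

$$\kappa(z)=\sum_{j=0}^m\bigl(1-v_z(g_j)\bigr).$$

An index with $g_j(z)>0$ contributes one, and a constraint with positive multiplier contributes zero.

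Let $g_j=y_l$ have zero multiplier. Rule (d) for $g_0$, with $h=1$ and $h'=y_l$, gives $v_z(y_l)\ge1/2$. On the $y_l$-axis, $f$ has order two, and every nonzero restriction of an element of $\hat{\mathcal Q}$ has a positive leading coefficient. So half the order along this axis, truncated at one, is an order function. Therefore $v_z(y_l)=1/2$. ∎

Let Assumptions 1 and 2 hold, let $r$ be large and let all minimizers be regular. Since $M_0\succeq0$, formula (2.8) shows that $M_0=0$ if and only if every active constraint has a positive multiplier.

For example, minimize $f=x^2(1-x)$ subject to $4-x^2\ge0$, $x\ge0$ and $1-x\ge0$. Here $\theta=x^2(1-x)^2$, and (2.7) holds because $f-\theta=x\theta+x^4(1-x)$. We have $p(0)=p(1)=3$, so the analytic center has equal weights. The multiplier at $0$ vanishes, and at large orders the path converges to $\frac7{13}\delta_0+\frac6{13}\delta_1$.

## 5. Summary and discussion

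Under Assumptions 1 and 2 and at large orders, the correction term of Sporre and Forsgren splits into one summand for each minimizer. The summand at $z$ records the excess of the local invariant $\kappa(z)$ over the rank $p(z)$, and the limit of the central path weights the minimizers in proportion to $\kappa$. Conversely, the identity $\kappa(z)=\gamma_0w(z)$ recovers the invariant from the path. At an interior minimizer of corank one, for instance, it determines the order $2q$.

Theorem 2.1 also applies when $Z$ is infinite. At large orders, the weights of two separated minimizers are still in the ratio of their invariants. However, $p\ge r+1$ in that case, since $\bar X$ has maximal rank, and so $w(z)\le\kappa(z)/(r+1)$. We have not determined how the remaining mass is distributed.

Our results concern the exact central path of (1.2). They do not cover equality constraints, or hierarchies that fail to reach the optimal value at a finite order. It would also be interesting to know whether $\kappa_0$ can be expressed through classical invariants of singularities in two variables. Example 3.2 shows that in three variables the growth of $f$ is not enough.
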